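# Deterministic Combinatorial Diffusion Auctions: Weak Efficiency Collapses at Depth Three

Claude

*Autonomous unpublished manuscript*

## Abstract

In the combinatorial diffusion auctions of Li, Li, Cao and Zhao, a dealer resells her bundle as if it were one item. We ask how much any other design can gain. We consider deterministic, incentive compatible, individually rational and weakly budget balanced mechanisms for $m$ items and monotone valuations that keep a fixed fraction $\lambda\in(0,1)$ of the optimal welfare of the seller's neighbors. Their weak efficiency ratio compares their welfare with the optimum over the bidders whom no winner cuts off from the seller. On networks of depth two, the best ratio lies between $\Omega(\log m)$ and $O(\log^2m)$, and a ratio below $m$ requires paying non-winners. From depth three on, the best ratio is $\Theta(m)$, and offering invited bidders only the grand bundle attains it. Without the guarantee for the neighbors, depth three still forces a ratio of $\Omega(m^{1/3})$.

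## 1 Introduction

A combinatorial auction is useful because it can divide the items among many bidders. Selling all $m$ items as one bundle can lose a factor $m$ in welfare, while the VCG mechanism loses nothing.

In a diffusion auction the seller knows only her neighbors, and everyone else must be invited by a competitor. For one item, the information diffusion mechanism (IDM) [11] gives two guarantees. Its welfare is at least the optimum among the neighbors, and its winner outbids everyone who can be reached without her. Li, Li, Cao and Zhao [12] bring IDM to the combinatorial setting by letting dealers resell undivided bundles. They aim at incentive compatibility (IC), individual rationality (IR), weak budget balance (WBB), and the possibility of paying a non-winner, which they call EPI4NW. Their dealer retail mechanism has no welfare guarantee. If the network consists of two neighbors of the seller, one of them is barred from trading whatever she bids.

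In this paper we determine how far a deterministic mechanism can improve on this. We relax IDM's first guarantee by a factor $\lambda$ and its second by a ratio $\alpha$. It turns out that dividing the items among invited bidders helps exponentially at depth two, and only by a constant factor at depth three.

The reason is that a very high bid for all the items freezes the rest of the market. A winner who invites such a bidder is then left to finance her own inviter's compensation alone. To be safe against this, the mechanism must charge the whole compensation to *each* invited winner.

Our results, for deterministic IC, IR and WBB mechanisms and monotone valuations, are as follows.

- On trees of depth three, $\alpha\ge\lambda^2m/4$. If $\lambda\ge2/3$, then $\alpha\ge m/(4(1-\lambda))$. With no requirement on $\lambda$, we still have $\alpha\ge(m/4)^{1/3}$.
- For $1/2\le\lambda<1$, a mechanism that offers invited bidders only the grand bundle achieves $\alpha=m/(1-\lambda)$ on every network. So the lower bound is tight for every fixed $\lambda$.
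- At depth two, a mechanism that divides the items achieves $\alpha=O(\log^2m)$ for every fixed $\lambda<1$, and $\Omega(\log m)$ is necessary. Every mechanism with $\alpha<m$ at depth two satisfies EPI4NW.

## 2 Related Work

### 2.1 Combinatorial Auction

The revenue of VCG can be zero, so it cannot finance rewards for invitations. The Potential Mechanism of Dobzinski and Ovadia [4], which generalizes a construction of Blumrosen and Dobzinski [2], modifies VCG so that it covers a given cost. Our retail process uses their technique, with an extra term that counts dealers. Our logarithmic lower bound ends with an equal-revenue argument of the kind used for cost sharing by Dobzinski et al. [3]. Lemma 2 is an instance of weak monotonicity [1]. Lemma 4 expresses the budget obstruction familiar from bilateral trade [9, 14].

### 2.2 Diffusion Auction

IC, IR and WBB are incompatible with efficiency on networks [15]. The work closest to ours is that of Fang et al. [5], who introduced weak efficiency. For identical items they achieve ratio $m$ with MUDAN, and they prove that this is optimal among non-wasteful mechanisms that pay no rewards. Our main lower bounds allow rewards and unsold items, hold at constant depth, and use complementary items.

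LDM-Tree [13] also sells identical items. Combinatorial mechanisms are given in [6, 12] and, for single-minded bidders, in [8]. Randomized mechanisms appear in [7, 16], and IC for one item is characterized in [10]. We know of no earlier deterministic IC, IR and WBB mechanism for general valuations with a sublinear ratio at depth two.

## 3 The Model

We use the model of [12]. A seller $s$ has a set $M$ of $m\ge2$ items and a set $A$ of *neighbors*. Bidder $i$ has a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, and a set $r_i$ of contacts. She reports a valuation and invites a subset of $r_i$. A bidder is *qualified* if a path of invitations leads to her from $s$. Qualified bidders not in $A$ are *outsiders*.

A mechanism deterministically assigns disjoint bundles $\pi_i$ and payments $p_i\in\mathbb R$. Unqualified bidders get nothing, pay nothing and do not affect the outcome. The utility of $i$ is $v_i(\pi_i)-p_i$.

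**Definition 1 (Basic Properties).** A mechanism is *IC* if reporting the true valuation and inviting all contacts is a dominant strategy. It is *IR* if reporting the true valuation gives nonnegative utility, whatever the invitations. It is *WBB* if $\sum_ip_i\ge0$ always. It satisfies *EPI4NW* if at some profile some bidder has $\pi_i=\emptyset$ and $p_i<0$.

Let $D_i$ be the set of qualified bidders all of whose paths from $s$ contain $i$. We call $i$ a *critical node* of each member of $D_i$. The *depth* of a profile is the largest number of edges on a simple path from $s$. Withholding invitations never increases it.

Write $SW=\sum_iv_i(\pi_i)$, and let $\mathrm{OPT}(U)$ be the largest welfare of an allocation to the bidders in $U$. Bidder $i$ *wins* if $v_i(\pi_i)>0$, so receiving worthless items does not count as winning. A qualified bidder $j$ is *exposed* if $j\notin D_i$ for every winner $i\ne j$.

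**Definition 2 (Welfare Guarantees).** A mechanism is *$\lambda$-local* if $SW\ge\lambda\,\mathrm{OPT}(A)$ always. It has *(weak efficiency) ratio* $\alpha\ge1$ if $\alpha\,SW\ge\mathrm{OPT}(\text{exposed bidders})$ always.

Fang et al. [5] discard only the bidders behind the last winner. Discarding those behind all winners makes our lower bounds stronger. Our upper bounds discard the bidders behind at most one winner.

**Definition 3 (Best Ratio).** For $0<\lambda<1$, let $\alpha_d(m,\lambda)$ be the infimum of all $\alpha$ such that, for every set of bidders and neighbors, some mechanism is IC, IR, WBB and $\lambda$-local with ratio $\alpha$ on all profiles of depth at most $d$.

Throughout, $\rho=\lambda/(1-\lambda)$ and $H_k=\sum_{t=1}^k1/t$, with $H_0=0$. The single-minded valuation $\langle S,x\rangle$ equals $x$ on supersets of the nonempty bundle $S$, and $0$ elsewhere.

## 4 Lower Bounds

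In this section we fix a mechanism that is IC, IR and WBB, and has a finite ratio $\alpha$, on trees of the depth under discussion. The *ancestors* of a bidder are the bidders strictly between her and $s$. A *star* is a profile in which no bidder invites anyone.

### 4.1 Freezing the Market

**Lemma 1 (Compensation).** *Fix the other reports. Suppose that $i$ wins when she reports $\langle S,y\rangle$ and invites nobody. If she instead reports $\langle S,x\rangle$ and invites her contacts, she pays at most $y$. If she does not win with this report, then she pays at most $y-x$, and she also pays at most $y-x$ after changing her valuation to zero.*

*Proof.* By IR, the first report buys a superset of $S$ for at most $y$. By IC, the type $\langle S,x\rangle$ therefore has utility at least $x-y$. This gives the first two bounds. The last follows because a bidder with the zero valuation can report $\langle S,x\rangle$. ∎

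**Lemma 2 (Overbidding).** *Suppose that $j$ wins with valuation $v_j$. If she changes it to $v_j'=2v_j+\langle M,h\rangle$ with $h>0$, she receives a bundle $Y'$ with $v_j(Y')>0$.*

*Proof.* Let $Y$ be her original bundle. Adding the IC constraints between the two types gives $(v_j'-v_j)(Y')\ge(v_j'-v_j)(Y)>0$. So $v_j(Y')>0$ or $Y'=M$. In the second case, $v_j(Y')\ge v_j(Y)>0$. ∎

In the next two lemmas, $b$ is a leaf with valuation $\langle M,B\rangle$, and $V=\sum_{i\ne b}v_i(M)>0$, where the sum is over qualified bidders.

**Lemma 3 (Freezing).** *Let $B\ge6\alpha^2V$. Suppose that $j\ne b$ is not an ancestor of $b$, and that every ancestor of $j$ has the zero valuation. Then $j$ does not win.*

*Proof.* Suppose that she wins, and apply Lemma 2 with $h=3\alpha V$. At the new profile her bundle $Y'$ is nonempty, so $b$ does not win.

**Case 1: $Y'\ne M$.** Then $SW\le2V$. But $j$ is exposed and values $M$ at $3\alpha V$ or more, which contradicts the ratio.

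**Case 2: $Y'=M$.** Then $j$ is the only winner, so $b$ is exposed. But $\alpha\,SW\le\alpha(2V+3\alpha V)<B$, again a contradiction. ∎

**Lemma 4 (Budget).** *If every ancestor of $b$ has the zero valuation, then no bidder is paid more than $(2\alpha+1)V$, however large $B$ is.*

*Proof.* Bidder $b$ is exposed whatever the outcome. She wins with the report $\langle M,2\alpha V\rangle$, since otherwise $SW\le V$. By Lemma 1 she pays at most $2\alpha V$ for every $B$. By IR every other bidder $i$ pays at most $v_i(M)$. The claim follows from WBB. ∎

### 4.2 Depth Three

The next proposition concerns a profile of depth two. The possibility of one further invitation is enough to stop all sales to outsiders there.

**Proposition 1.** *Let the mechanism be IC, IR, WBB and $\lambda$-local, with finite ratio, on trees of depth at most three. Consider a star whose bidders are single-minded on disjoint bundles. Suppose that $a$ wins with $\langle S,x_0\rangle$ and that the other values sum to $W>0$. Let $0<y<\rho W-x_0$. Obtain the profile $\theta$ by giving $a$ the zero valuation and, for each $e\in S$, a child with valuation $\langle\{e\},y\rangle$. Then no child of $a$ wins at $\theta$.*

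*Proof.* Suppose that the child $c$, who wants item $e$, wins at $\theta$. Let $\theta(x,z,B)$ be obtained from $\theta$ by giving $a$ the valuation $\langle S,x\rangle$, giving $c$ the valuation $\langle\{e\},z\rangle$, and attaching to $c$ a child $b$ with valuation $\langle M,B\rangle$. Choose
$$x_0+y<x<\rho W,\qquad z>y+(2\alpha+1)(W+my),\qquad B=6\alpha^2(W+my+x+z).$$

**Step 1: the profile $\theta(x,z,B)$.** By Lemma 3, no neighbor other than $a$ wins. If $a$ won, she would hold $S$, so none of her descendants could win. Then $SW=x<\lambda(x+W)=\lambda\,\mathrm{OPT}(A)$, which is impossible. Hence $a$ does not win.

She recovers the star by reporting $\langle S,x_0\rangle$ and inviting nobody. By Lemma 1, she pays at most $x_0-x<-y$ at $\theta(0,z,B)$.

**Step 2: the profile $\theta(0,z,B)$.** By Lemma 3, the other neighbors and the other children of $a$ do not win. By IR they pay at most zero. Bidder $c$ recovers $\theta$ by reporting $\langle\{e\},y\rangle$ and inviting nobody, so by Lemma 1 she pays at most $y$.

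The bidders other than $b$ thus pay a negative amount in total. By WBB, $b$ pays a positive amount, and by IR she wins. Hence $c$ does not win. By Lemma 1, $c$ is paid at least $z-y$ at $\theta(0,0,B)$.

**Step 3: the profile $\theta(0,0,B)$.** Both ancestors of $b$ have the zero valuation, and $0<V\le W+my$. Lemma 4 gives $z-y\le(2\alpha+1)(W+my)$, contrary to the choice of $z$. ∎

**Theorem 1.** *Let $0<\lambda<1$. Suppose that a mechanism is IC, IR, WBB and $\lambda$-local, with ratio $\alpha$, on trees of depth at most three. Then $\alpha\ge\lambda^2m/4$. If $\lambda>1/2$, then also*
$$\alpha\ge1+(m-1)(\rho-1/\rho).$$
*For $\lambda\ge2/3$ this is at least $m/(4(1-\lambda))$.*

*Proof.* At the profile $\theta$ of Proposition 1, everyone is exposed, the optimum is $W+|S|y$, and $SW\le W$. So for every star as in that proposition with $x_0<\rho W$,
$$\alpha\ge1+|S|\,(\rho-x_0/W).\tag{1}$$

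For the first bound, let $t=\lfloor\lambda m/2\rfloor$ and $k=1+\lceil2/\rho\rceil\le2/\lambda$. If $t\ge1$, take $k$ neighbors with value $1$ for disjoint bundles of size $t$. One of them wins, and for her $x_0/W=1/(k-1)\le\rho/2$. Hence $\alpha\ge1+t\rho/2$, which also holds if $t=0$. Since $\rho\ge\lambda$, we obtain $\alpha\ge(1+t)\lambda/2\ge\lambda^2m/4$.

For the second bound, fix an item $e_0$. Take two neighbors with valuations $\langle\{e_0\},1\rangle$ and $\langle M\setminus\{e_0\},x_0\rangle$, where $1/\rho<x_0<\rho$. The second neighbor wins, because $1<\lambda(1+x_0)$. Let $x_0$ tend to $1/\rho$ in (1).

Finally, $m-1\ge m/2$, and $\rho-1/\rho=\frac{2\lambda-1}{\lambda(1-\lambda)}\ge\frac1{2(1-\lambda)}$ for $\lambda\ge2/3$. ∎

**Corollary 1.** *Every IC, IR and WBB mechanism with ratio $\alpha$ on trees of depth at most three has $\alpha\ge(m/4)^{1/3}$.*

*Proof.* Neighbors are always exposed, so the mechanism is $\lambda$-local for every $\lambda<1/\alpha$. Theorem 1 gives $\alpha\ge m/(4\alpha^2)$. ∎

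### 4.3 Depth Two

At depth two, the invited bidders can share their inviter's compensation. Collecting it still costs a logarithmic factor.

**Theorem 2.** *Let $0<\lambda<1$, $k=\lceil2/\lambda\rceil$ and $n=\lfloor m/k\rfloor\ge3$. Suppose that a mechanism is IC, IR, WBB and $\lambda$-local, with ratio $\alpha$, on trees of depth at most two. Then $\alpha\ge\lambda^2(\ln n-1)/40$.*

*Proof.* Arrange $kn$ items in $k$ rows and $n$ columns. Take a star of $k$ neighbors, each single-minded on her own row with value $1$. Some neighbor $a$ wins. Raise her value to $2$ and give her $n$ children, each single-minded on her own column, with values $z_1,\dots,z_n>0$. The neighbors' values now sum to $L=k+1\le4/\lambda$. Put $Q=5\alpha L/\lambda$.

**First we show that the children pay at least $1$ in total whenever $\sum_tz_t>Q$.** Suppose that a neighbor $j\ne a$ wins, and apply Lemma 2 with $h=3L/\lambda$. Her new bundle contains her row, so no child wins. If the bundle is not $M$, then $SW\le2L<\lambda h$, contradicting $\lambda$-locality. If it is $M$, then the children are exposed and $\alpha\,SW\le Q$, contradicting the ratio.

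So no neighbor other than $a$ wins. Nor does $a$, since that would give $SW=2<\lambda L$. By Lemma 1 she pays at most $-1$, and by IR the other neighbors pay at most zero. WBB gives the claim.

**Then we bound what the children can pay.** Let $z_t=\mu\xi_t$, where $\mu=Q/(n(\ln n-1))$ and the $\xi_t\in[1,n]$ are independent with $\Pr[\xi_t\ge u]=1/u$ for $1\le u\le n$. We have $\mathbb E\xi_t=1+\ln n$ and $\mathbb E\xi_t^2=2n-1$. Chebyshev's inequality gives
$$\Pr\Big[\sum_tz_t\le Q\Big]\le\frac{2n^2}{(2n)^2}=\frac12.$$
So the positive parts of the children's payments have expected sum at least $1/2$.

Fix all values except $z_t$. By IC, child $t$ pays the same amount $q$ whenever she wins. By IR, she wins only if $z_t\ge q$, and she pays at most zero when she loses. Since $q\Pr[z_t\ge q]\le\mu$ for every $q>0$, the positive part of her payment has expectation at most $\mu$. Hence $1/2\le n\mu=Q/(\ln n-1)$. The theorem follows because $Q\le20\alpha/\lambda^2$. ∎

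**Proposition 2.** *Suppose that a mechanism is IC, IR and WBB, with finite ratio $\alpha$, on trees of depth at most two, and that it does not satisfy EPI4NW. Then $\alpha\ge m$, and the mechanism is not $\lambda$-local for any $\lambda>1/m$.*

*Proof.* Take a star of $m$ neighbors, each single-minded on her own item with value $1$. Some neighbor $a$ wins. Raise her value to $1+\eta$, where $\eta>0$, and give her a child $b$ as in Lemma 3. No other neighbor wins. If $b$ won, $a$ would have an empty bundle and, by Lemma 1, a negative payment. Hence $SW\le1+\eta$, while $\mathrm{OPT}(A)=m+\eta$. Let $\eta$ tend to zero. ∎

## 5 Neighbor Compensation Framework

Both of our mechanisms treat the neighbors in the same way. The outsiders are represented by one number, against which the neighbors compete together.

**Definition 4 (Outside Bid).** An *outside bid* is a function $P\ge0$ of the profile that does not depend on the neighbors' valuations and does not increase when a neighbor withholds invitations. We write $P_i$ for its value when neighbor $i$ invites nobody.

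> **Neighbor Process**
>
> **Input:** the reports, an outside bid $P$, and $0<\delta\le1/2$.
>
> 1. Let $X$ be an optimal allocation to $A$, with welfare $W$. For $i\in A$, put
> $$W_i=\mathrm{OPT}(A\setminus\{i\}),\quad f_i=\max\{W_i,P_i\},\quad g_i=\max\{f_i,\min\{P,W_i/\delta\}\}.$$
> Call $i$ *dominant* if $W_i<\delta W$.
> 2. *Local case:* if $P\le W$, every neighbor buys.
> 3. *Blocked case:* if $P>W$ and a dominant neighbor $i$ has $P_i\le W$, only $i$ buys.
> 4. *Outside case:* otherwise, no neighbor buys.
>
> **Output:** A neighbor $i$ who buys gets $X_i$ and pays $f_i-\sum_{j\ne i}v_j(X_j)$. Every other neighbor $i$ gets no items and is paid the reward $g_i-f_i$.

Outsiders will receive items only in the outside case.

**Proposition 3.** *The neighbor process has the following properties.*

1. *A dominant neighbor $i$ has $v_i(X_i)>(1-\delta)W$, and there is at most one.*
2. *The process is IC and IR for the neighbors.*
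3. *A neighbor $i$ who buys pays at least $\max\{0,P_i-W_i\}$.*
4. *The reward of $i$ is at most $(1/\delta-1)W$, and at most $\max\{0,\min\{P,W/\delta\}-P_i\}\le P-P_i$.*

*Proof.* We have $\sum_{j\ne i}v_j(X_j)\le W_i$. This gives (3) and the inequality in (1). Two neighbors cannot both contribute more than $W/2$, which completes (1). Part (4) follows from the definitions and $W_i\le W$.

For (2), a neighbor who buys has $g_i\le W$. Indeed, $W_i$, $P_i$ and $P$ are at most $W$ in the local case, and $W_i$, $P_i$ and $W_i/\delta$ are at most $W$ in the blocked case. A neighbor who does not buy has $g_i\ge W$, because $P>W$ and either $W_i/\delta\ge W$ or $P_i>W$. So reporting the true valuation yields utility
$$\max\{W,g_i\}-f_i\ge0.$$

A deviation from the truthful report leaves $f_i$ unchanged and does not increase $g_i$. If $i$ then buys, her utility is the true welfare of some allocation to $A$ minus $f_i$, which is at most $W-f_i$. Otherwise her utility is at most $g_i-f_i$. ∎

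## 6 Bundle Mechanism

The first mechanism matches Theorem 1. It sells the grand bundle to an outsider chosen in the manner of IDM.

> **Bundle Mechanism**
>
> **Input:** the reports and $1/2\le\lambda<1$.
>
> 1. Run the neighbor process with $\delta=1-\lambda$ and $P=\max_jv_j(M)/\rho$, where $j$ ranges over the outsiders. An empty maximum is zero.
> 2. Rank the outsiders by $v_j(M)$, breaking ties by index. An outsider $j$ is a *candidate* if $v_j(M)>\rho W$ and she outranks every outsider not in $D_j$.
> 3. In the outside case, sell $M$ to the candidate $j$ nearest to $s$. Her price $q_j$ is the maximum of $\rho W$ and the values $v_k(M)$ of the outsiders $k\notin D_j$.
>
> **Output:** the resulting allocation and payments. All other outsiders get nothing and pay nothing.

The function $P$ is an outside bid. In the outside case $P>W$, so the top-ranked outsider is a candidate. Every candidate is one of her critical nodes. The candidates therefore form a chain in which each is a critical node of the later ones, and Step 3 is well defined.

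**Theorem 3.** *For $1/2\le\lambda<1$, on all networks, the bundle mechanism is IC, IR, WBB and $\lambda$-local, and has ratio $m/(1-\lambda)$.*

*Proof.* **First we consider IC and IR.** Proposition 3 covers the neighbors. Call an outsider $j$ *barred* if $j\in D_k$, where $k$ is either another candidate or a dominant neighbor with $P_k\le W$.

Her own report does not change her critical nodes. For each such node $k$, it also does not change which bidders are reachable without $k$. So it affects neither $q_j$ nor whether she is barred.

She buys exactly when she is an unbarred candidate. The forward direction is immediate. Conversely, if she is a candidate, then $P>W$, and every neighbor $i$ with $P_i\le W$ has $j\in D_i$. If she is also unbarred, we are therefore in the outside case and she is the first candidate.

Finally, she is a candidate if $v_j(M)>q_j$ and is not one if $v_j(M)<q_j$. Thus she faces either no offer or a price for $M$ that she cannot influence.

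**Then we consider WBB.** In the local case all payments are nonnegative. In the other cases, a neighbor $i$ can be rewarded only if $P_i<P$, which requires the top-ranked outsider to lie in $D_i$. This holds for at most one neighbor, because a shortest path from $s$ contains only one. In the blocked case that neighbor is the buyer, so nobody is rewarded. In the outside case her reward is at most $(1/\delta-1)W=\rho W\le q_j$.

**Finally we consider welfare.** An allocation has at most $m$ winners, and every neighbor has $v_i(M)\le W\le\rho W$.

- In the local case, $SW=W$ and every qualified bidder values $M$ at no more than $\rho W$.
- In the blocked case, $SW>\lambda W$. Since $P_i\le W$ for the buyer $i$, every exposed bidder values $M$ at no more than $\rho W$.
- In the outside case, $SW=v_j(M)>\rho W$, and no exposed bidder values $M$ more than $j$ does.

So the mechanism is $\lambda$-local, with ratio $m\rho/\lambda=m/(1-\lambda)$. ∎

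## 7 Retail Mechanism

The second mechanism divides the items among the *customers*, meaning the outsiders invited directly by a neighbor. Their payments finance the rewards in the outside case. In the blocked case a single neighbor must finance them, and the cost function below is chosen to make this possible.

### 7.1 Retail Process

A *market* $(I,U)$ consists of a set $I$ of neighbors and a set $U$ of customers, each invited by a member of $I$. Let $Y$ be an allocation to $U$ that gives nonempty bundles to $k\ge1$ customers. Let $\ell$ be the least number of members of $I$ who together invite these $k$ customers. Define
$$\kappa(Y)=H_k+H_{\ell-1},\qquad\kappa(\emptyset)=0,\qquad R(I,U)=\max_{Y\ne\emptyset}\frac{v(Y)}{\kappa(Y)},$$
where $v(Y)$ is the welfare of $Y$ and $R(I,\emptyset)=0$. Since $1\le\kappa(Y)\le2H_m$ for nonempty $Y$,
$$\mathrm{OPT}(U)\le2H_m\,R(I,U).\tag{2}$$

> **Retail Process**
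>
> **Input:** a market $(I,U)$ and a target $T\ge0$.
>
> 1. Choose $Y$ to maximize $\Phi(Y)=v(Y)-T\kappa(Y)$. The *strict* version breaks ties in favor of the empty allocation, and the *weak* version against it.
> 2. Charge each $j\in U$ the amount $\max_{Y':\,Y'_j=\emptyset}\Phi(Y')-\big(\Phi(Y)-v_j(Y_j)\big)$.
>
> **Output:** $Y$ and these payments.

Write $R=R(I,U)$. The strict version sells something exactly when $R>T$. For $T>0$, the weak version does so exactly when $R\ge T$.

**Proposition 4.** *For a fixed market and target, the retail process is IC and IR, and unserved customers pay nothing. If it sells something, its revenue is at least $T$ and its welfare is at least $R$.*

*Proof.* A customer's utility is the true value of $\Phi$ at the chosen allocation, minus a term that does not depend on her report. Truthful reporting maximizes it and makes it nonnegative. If she is unserved, $Y$ attains the maximum in Step 2, so she pays zero.

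Removing one of the $k$ served customers lowers $\kappa$ by at least $1/k$. Taking the resulting allocation as $Y'$ shows that she pays at least $T/k$.

Finally, let $Z$ attain $R$, and note that $R\ge T$. From $\Phi(Y)\ge\Phi(Z)$ we get $v(Y)\ge T\kappa(Y)+(R-T)\kappa(Z)\ge R$. ∎

### 7.2 The Outside Bid

Fix $0<\delta\le1/(2H_m)$. From now on $U$ is the set of all customers, and $U_i$ is the set of those invited by a neighbor other than $i$. Put $P=\delta R(A,U)$. Withholding invitations can only remove customers and increase $\kappa$. Hence $P$ is an outside bid, and $P_i=\delta R(A\setminus\{i\},U_i)$.

**Proposition 5.** *Either at most one neighbor has $P_i<P$, or $\sum_{i\in A}(P-P_i)\le(1-\delta)P$. In both cases the sum is at most $P$.*

*Proof.* We may assume that $P>0$. Let $Y$ attain $R(A,U)$ and write $\kappa=\kappa(Y)$. Let $J$ be a smallest set of neighbors who together invite the customers served by $Y$, and let $\ell=|J|$. Every neighbor $i\notin J$ has $P_i=P$. This settles the case $\ell=1$.

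Let $\ell\ge2$. Assign each served customer to one member of $J$ who invites her. By minimality, every member is assigned someone. Let $\sigma_i$ be the fraction of $v(Y)$ assigned to $i\in J$.

Deleting the customers assigned to $i$ leaves a nonempty allocation whose customers are invited by $\ell-1$ other neighbors. Its cost in the market $(A\setminus\{i\},U_i)$ is at most $\kappa-1/(\ell-1)$. Therefore
$$P_i\ge\frac{P(1-\sigma_i)\,\kappa}{\kappa-1/(\ell-1)}\ge P(1-\sigma_i)\Big(1+\frac1{(\ell-1)\kappa}\Big).$$
Since $\sum_{i\in J}(1-\sigma_i)=\ell-1$, summing gives $\sum_{i\in J}P_i\ge P(\ell-1+1/\kappa)$. Hence $\sum_{i\in A}(P-P_i)\le(1-1/\kappa)P\le(1-\delta)P$. ∎

### 7.3 The Mechanism

When neighbor $i$ is dominant, only the customers in $U_i$ decide whether she blocks the sale. We keep them in a separate market so that they cannot profit from this influence.

> **Retail Mechanism**
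>
> **Input:** the reports and $0<\delta\le1/(2H_m)$.
>
> 1. Run the neighbor process with $P=\delta R(A,U)$. Put $T=W/\delta$.
> 2. If no neighbor is dominant, run the strict retail process on $(A,U)$ with target $T$.
> 3. If $i$ is dominant, put $R_1=R(A\setminus\{i\},U_i)$ and $R_2=R(\{i\},U\setminus U_i)$.
>    - Run the strict retail process on $(A\setminus\{i\},U_i)$ with target $\max\{T,R_2\}$.
>    - If $R_1>T$, also run the weak retail process on $(\{i\},U\setminus U_i)$ with target $R_1$.
>
> **Output:** the resulting allocation and payments. All other outsiders get nothing and pay nothing.

**Theorem 4.** *For $0<\delta\le1/(2H_m)$, the retail mechanism is IC, IR, WBB and $(1-\delta)$-local on all networks. On profiles of depth at most two it has ratio $4H_m/\delta$.*

*Proof.* **First we consider feasibility.** Step 2 sells exactly when $P>W$. In Step 3, the first market sells exactly when $R_1>\max\{T,R_2\}$, and the second exactly when $R_2\ge R_1>T$. These events are disjoint, and their union is the event $R_1>T$, that is, $P_i>W$. So exactly one market sells in the outside case, and none sells otherwise.

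**Next we consider IC and IR.** Proposition 3 covers the neighbors. A customer's report does not affect which market she belongs to, whether it is run, its cost function or its target. So Proposition 4 covers the customers. Every other bidder has utility zero whatever she reports.

**Then we consider WBB.** In the local case all payments are nonnegative.

In the outside case, let $C=\min\{P,T\}$. By Proposition 3, the reward of neighbor $i$ is at most
$$\max\{0,C-P_i\}\le\frac CP\,(P-P_i).$$
By Proposition 5 the rewards sum to at most $C\le T$. By Proposition 4 the customers pay at least $T$.

In the blocked case, the buyer $i$ has $P_i\le W<P$. If no other neighbor $j$ has $P_j<P$, there are no rewards. Otherwise Proposition 5 bounds their sum by
$$\sum_{j\ne i}(P-P_j)\le P_i-\delta P<P_i-\delta W<P_i-W_i.$$
By Proposition 3, the buyer pays at least this much.

**Finally we consider welfare.** We have $SW=W$ in the local case and $SW>(1-\delta)W$ in the blocked case. In the outside case, Proposition 4 gives $SW\ge R(A,U)$ in Step 2 and $SW\ge\max\{R_1,R_2\}$ in Step 3. Both exceed $T\ge W$. So the mechanism is $(1-\delta)$-local.

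At depth two, the qualified bidders are $A\cup U$. When $i$ blocks, the exposed bidders are $A\cup U_i$. By (2) and the subadditivity of $\mathrm{OPT}$, the optimum of the exposed bidders is at most $(1+2H_m/\delta)W$ in the local and blocked cases. It is at most $(1+4H_m)SW$ in the outside case. Since $H_m\ge3/2$ and $\delta\le1/3$, the ratio is at most
$$\frac{1+2H_m/\delta}{1-\delta}\le\frac{4H_m}\delta.\qquad∎$$

Both mechanisms satisfy EPI4NW. Take two neighbors with valuations zero and $\langle M,1\rangle$, and let the first invite a sufficiently high bidder. She is then paid $1/\delta-1>0$.

**Example.** Let $\lambda=0.9$. One neighbor values one item at $1$. A second neighbor values nothing and invites $m-1$ customers, each of whom values a different remaining item at $8$. No two bidders compete, and the optimum is $8m-7$.

For large $m$, the retail mechanism with $\delta=1/(2H_m)$ serves every customer, because $8k-2H_mH_k$ is convex in $k$ and positive at $k=m-1$. Now take any IC, IR, WBB and $0.9$-local mechanism with a finite ratio at depth three. Since $8<\rho-1/\rho$, Proposition 1 shows that it serves no customer, so its welfare is at most $1$.

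Combining Theorems 1–4 gives our main result. We use Theorem 3 with $\max\{\lambda,1/2\}$ in place of $\lambda$, and Theorem 4 with $\delta=\min\{1-\lambda,1/(2H_m)\}$.

**Theorem 5.** *Fix $0<\lambda<1$. Then $\alpha_2(m,\lambda)$ is $\Omega(\log m)$ and $O(\log^2m)$, while $\alpha_d(m,\lambda)=\Theta(m)$ for every $d\ge3$. The constants depend only on $\lambda$.*

| Depth | Non-winners may be paid | Lower bound | Upper bound |
|---|---|---|---|
| 1 | not needed | $1$ | $1$ (VCG) |
| 2 | no | no finite ratio if $\lambda>1/m$ | none |
| 2 | yes | $\Omega(\log m)$ | $O(\log^2m)$ (retail mechanism) |
| 3 or more | yes | $\Omega(m)$ | $O(m)$ (bundle mechanism) |

*Table 1: Weak efficiency ratios of deterministic IC, IR, WBB and $\lambda$-local mechanisms, for fixed $\lambda$.*

## 8 Conclusion

We examined two features of [12] for deterministic mechanisms that keep a fixed share of the neighbors' welfare. Paying non-winners is necessary for any finite ratio once that share exceeds $1/m$. Selling an undivided bundle to invited bidders is optimal in the worst case, up to a constant factor, from depth three on. At depth two it can be improved exponentially.

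Two gaps remain: between $\log m$ and $\log^2m$ at depth two, and between $m^{1/3}$ and $m$ at depth three when no share is guaranteed to the neighbors. Our mechanisms solve winner determination exactly, so we make no claim of polynomial running time. The lower bounds use complementary items, and they do not extend to guarantees in expectation. Running VCG among the bidders at a uniformly random distance in $\{1,\dots,d\}$ already has expected ratio $d$ at depth $d$.
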